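# A Sequential Plan for Estimating a Threshold Value of a Regression Function: Isotonic Likelihood Ratio Inference at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study considers a fully sequential plan for locating the point where a monotone regression function crosses a given level. Each design point is drawn from a tempered likelihood whose mode is the current isotonic estimate. We assume sub-Gaussian errors, with variance continuous and positive at the threshold, and a regression function that is regularly varying there, with one unknown order $\nu>0$ and comparable growth on the two sides. The pooled isotonic estimator then has a continuous limit law at the optimal rate, which is $\sqrt n$ when the slope is positive. The isotonic likelihood ratio statistic converges as well. For a positive slope and known error variance its limit is universal, which gives a Wilks theorem at the parametric rate. Calibrating the statistic against its own earlier values yields confidence intervals with asymptotically exact coverage and length of optimal order, without knowledge of the order, slope, asymmetry or variance. The proofs rest on uniqueness in law for a stochastic equation describing the limit of the whole experiment.

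## 1. Introduction

In a dose-response experiment, the investigator often seeks the dose at which the mean response reaches a target. Usually little is known about the curve except that it increases, but doses can be chosen in light of earlier responses. The model is
$$Y=m(X)+\epsilon,\qquad X\in[a,b],$$
with $m$ nondecreasing. The parameter is the threshold $d_0=m^{-1}(\theta_0)$ for a given $\theta_0$.

If $m'(d_0)>0$, one-stage isotonic regression estimates $d_0$ at rate $n^{1/3}$. Its likelihood ratio (LR) statistic converges to the universal law $\mathbb D$ of Banerjee and Wellner (2001), so confidence intervals need no derivative estimate. Tang, Banerjee and Michailidis (2011) reached the rate $\sqrt n$ by fitting a line at a second stage.

Tang, Banerjee, Michailidis and Mankad (2013) found that the linear fit can give poor coverage, and replaced it by a second isotonic regression. Their plan keeps the limit $\mathbb D$ and attains any rate exponent below $4/9$; see also Mallik, Banerjee and Michailidis (2014). They noted that no fixed number of such stages attains $\sqrt n$. They recommended LR intervals for their insensitivity to the local form of $m$.

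This leaves two questions.

1. Can isotonic regression deliver the parametric rate together with a pivotal LR statistic?
2. Can the LR interval have the correct limiting coverage, at the optimal rate, when the local form of $m$ is unknown?

To see the difficulty in the second question, consider $x$, $x^3$, $\operatorname{sign}(x)|x|^{1/2}$ and $\max(x,x/5)$. All four cross zero at the origin, but the attainable rates and the local shapes differ. Even in one stage, the limit of the LR statistic depends on the number of vanishing derivatives (Deng, Han and Zhang, 2021).

We answer both questions affirmatively with one fully sequential plan, for regularly varying $m$ and sub-Gaussian errors (Assumptions A and B below). The plan has one constant, and the results hold for every positive value of it. The design contracts at the same rate as the estimator and stays coupled to the noise in the limit. The main task is to prove that this feedback system forgets its beginnings.

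Several other approaches are related. At a root with positive slope, adaptive or averaged stochastic approximation is asymptotically normal and efficient (Lai and Robbins, 1979; Polyak and Juditsky, 1992). Minimax rates for a known order were studied by Castro and Nowak (2008). Ramdas and Singh (2013) and Zhu et al. (2016) adapt to an unknown order up to logarithmic factors. Yu, Banerjee and Ritov (2025) combine bisection with sequential tests, obtaining adaptive error bounds, nonasymptotic confidence statements, and a Gaussian limit when the slope is positive. We know of no earlier procedure that, for an unknown order, has a limit law at the optimal rate or an asymptotically exact interval of that length.

The sampling rule itself is a variant of probabilistic bisection (Horstein, 1963; Frazier, Henderson and Waeber, 2019). It draws from the working posterior, as in Thompson (1933) and Rodriguez and Ludkovski (2020). The contribution here is the distribution theory.

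Section 2 describes the plan and states the results. Section 3 applies them to dose finding, and Section 4 concludes. Proofs are given in the Appendix.

## 2. A Sequential Adaptive Procedure

### 2.1 An Overview of the Isotonic Estimator and the LR Statistic

Given $(X_i,Y_i)$, $i\le n$, let $\hat m_n$ be the isotonic least squares fit, extended as a step function. Put $d_n=\inf\{x:\hat m_n(x)\ge\theta_0\}$, with $\inf\emptyset=b$, and
$$\mathbb S_n(x)=\sum_{i\le n}(Y_i-\theta_0)1\{X_i\le x\},\qquad \mathbb G_n(x)=\sum_{i\le n}1\{X_i\le x\}.$$
By the switching relation, $d_n$ lies in the closure of the set where $\mathbb S_n$ is minimal.

Now require the fit to be at most $\theta_0$ at design points $X_i\le x$ and at least $\theta_0$ at the others. Let $\Lambda_n(x)$ be the resulting increase in the residual sum of squares. For error variance $\sigma^2$, the ratio $\Lambda_n(x)/\sigma^2$ is the LR statistic for $d_0=x$ under a working normal likelihood. Inversion gives the intervals
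$$\mathcal I_n(q)=\{x\in[a,b]:\Lambda_n(x)\le q\}.$$

### 2.2 The Sequential Plan

Fix $\kappa>0$.

1. Draw $X_1$ uniformly from $[a,b]$ and observe $Y_1$.
2. After $n$ observations, draw $X_{n+1}$ from the density
$$g_n(x)\ \propto\ \exp\{-\kappa\,\mathbb S_n(x)/\sqrt{n+1}\},\qquad x\in[a,b],\tag{2.1}$$
and observe $Y_{n+1}$.
3. When the budget is spent, compute $d_n$ and $\Lambda_n$ from all the data.

*Remark 2.1.* The density (2.1) is the normalized Gaussian likelihood for the location of a jump from $\theta_0-w$ to $\theta_0+w$, where $w=\kappa\sigma^2/(2\sqrt{n+1})$. Some tempering is needed. If each point were drawn from the interval on which $\mathbb S_n$ is minimal, these intervals would be nested, and one misleading response would exclude $d_0$ permanently.

### 2.3 Asymptotic Properties

**Assumption A.** The function $m$ is nondecreasing on $[a,b]$, $d_0\in(a,b)$, and $m(x)>\theta_0$ for $x>d_0$. For some $\nu,\rho\in(0,\infty)$ and every real $x$,
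$$\lim_{h\downarrow0}\frac{m(d_0+hx)-\theta_0}{m(d_0+h)-\theta_0}=f(x):=\begin{cases}x^\nu,&x\ge0,\\-\rho|x|^\nu,&x<0.\end{cases}$$

**Assumption B.** Given the past and $X_i$, the error $\epsilon_i$ has mean zero, variance $v(X_i)$, and moment generating function at most $e^{C_0u^2}$ for all real $u$. The function $v$ is continuous at $d_0$, and $\sigma^2=v(d_0)>0$.

The four examples of the Introduction satisfy Assumption A. Define
$$r_n=\sup\{h\in(0,b-d_0]:m(d_0+h)-\theta_0\le\sigma/\sqrt n\}.$$
This equals $n^{-1/(2\nu)}$ times a slowly varying factor.

**Theorem 1.** *Let Assumptions A and B hold, and let $\kappa>0$. There is a continuous random function $\mathcal L\ge0$ on $\mathbb R$, with a unique zero $\mathcal Z^*$ and a law depending only on $(\nu,\rho,\kappa\sigma)$, such that the following hold.*

*(i) Jointly, and for the topology of locally uniform convergence,*
$$\frac{d_n-d_0}{r_n}\xrightarrow{d}\mathcal Z^*,\qquad \frac{\Lambda_n(d_0+r_n\,\cdot)}{\sigma^2}\xrightarrow{d}\mathcal L.$$
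*Both $\mathcal Z^*$ and $\mathbb D^*=\mathcal L(0)$ have continuous distribution functions.*

*(ii) For each $q>0$, the endpoints of $(\mathcal I_n(\sigma^2q)-d_0)/r_n$ converge in distribution to those of $\{\mathcal L\le q\}$. The latter is a bounded interval of positive length.*

*(iii) For each $q>0$, every moment of $|d_n-d_0|/r_n$ and of $|\mathcal I_n(\sigma^2q)|/r_n$ is bounded in $n$.*

The function $\mathcal L$ is defined by (A.1) and (A.8). The case of a positive slope answers the first question.

**Corollary 2.** *Let $m$ be nondecreasing, with $m(d_0)=\theta_0$ and $0<m'(d_0)<\infty$ at an interior point $d_0$. Let Assumption B hold, and take $\kappa=1/\sigma$. Then*
$$\frac{\sqrt n\,m'(d_0)}{\sigma}(d_n-d_0)\xrightarrow{d}\mathcal Z^*,\qquad \frac{\Lambda_n(d_0)}{\sigma^2}\xrightarrow{d}\mathbb D^*,$$
*and neither limit depends on $m$ or on the error distribution. If $q_\alpha$ is a $(1-\alpha)$ quantile of $\mathbb D^*$, then $\mathcal I_n(\sigma^2q_\alpha)$ has limiting coverage $1-\alpha$ and length of exact order $n^{-1/2}$.*

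Indeed, here $(\nu,\rho,\kappa\sigma)=(1,1,1)$ and $r_n\sim\sigma/(m'(d_0)\sqrt n)$.

For the second question, note that the final estimate is much more accurate than the estimates available at most earlier dyadic times. It can therefore replace $d_0$ in the earlier LR statistics. Let $\hat q_n$ be the empirical $(1-\alpha)$ quantile of
$$\Lambda_{2^j}(d_n),\qquad j=1,\dots,\lfloor\log_2n\rfloor.$$

**Theorem 3.** *Under Assumptions A and B, for every $\kappa>0$ and $\alpha\in(0,1)$,*
$$P\{d_0\in\mathcal I_n(\hat q_n)\}\to1-\alpha,\qquad |\mathcal I_n(\hat q_n)|=O_P(r_n).$$

This interval uses no table and no estimate of $\nu$, $\rho$, $r_n$ or $\sigma$.

*Remark 2.2.* The scale $r_n$ is optimal in the local minimax sense; compare Zhu et al. (2016). The threshold of $m-2\sigma/\sqrt n$ is at least $d_0+r_n$. With $N(0,\sigma^2)$ errors and any sequential design, the data distributions under this function and under $m$ have Kullback–Leibler divergence 2. Hence no estimator has error $o_P(r_n)$ under both.

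### 2.4 Implementation Issues

The density $g_n$ is constant between adjacent design points, so each draw takes $O(n)$ operations. The budget need not be fixed in advance. The quantiles in Corollary 2 can be simulated once, by running the plan with $m(x)=x$ and standard normal errors.

The calibration in Theorem 3 resembles subsampling (Politis and Romano, 1994) and the logarithmic averaging of Brosamler (1988). It uses only about $\log_2n$ values, so it should be expected to settle slowly. Corollary 2 is preferable when its assumptions can be trusted.

## 3. An Application to Dose Finding

Let $Y$ indicate a response, let $m(x)$ be the response probability at dose $x$, and let $\theta_0\in(0,1)$ be the target. If $m$ is continuous at $d_0$, Assumption B holds with the known value $\sigma^2=\theta_0(1-\theta_0)$.

Run the plan with $\kappa=\{\theta_0(1-\theta_0)\}^{-1/2}$. For every nondecreasing curve with a finite positive slope at an interior target dose, the interval
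$$\mathcal I_n\big(\theta_0(1-\theta_0)q_\alpha\big)$$
has limiting coverage $1-\alpha$ and length of order $n^{-1/2}$. No link function is specified and no nuisance parameter is estimated. If the curve may be flat or kinked at the target in the sense of Assumption A, Theorem 3 applies to the same data.

## 4. Discussion and Concluding Remarks

Under a sequential design, isotonic regression attains the optimal rate for a regularly varying threshold and supports asymptotically exact LR inference.

The results have limits. The plan uses $n$ stages, so it does not contradict the finding of Tang et al. (2013) about a fixed number of stages. Coverage is established for each fixed $m$, not uniformly over all monotone functions. Jumps, and different orders on the two sides, are excluded. We do not claim the efficient variance at a simple root, and we report no numerical study. The rule that samples uniformly from the current LR interval at a fixed level is not covered by our analysis.

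## Appendix: Proofs

Take $d_0=\theta_0=0$ and $\sigma=1$, so that $\kappa$ is replaced by $k=\kappa\sigma$. Write $\langle x\rangle=\max(1,|x|)$, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Integrals $\int_0^x$ are oriented. A function is *valley-shaped* if it is continuous, vanishes at 0, and is nondecreasing in $|x|$ on each side. Constants in moment bounds may depend on the order $p$.

We often use the following consequence of the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion.

**(K)** Let $W$ be space-time white noise and let $p>8$. Let $h$ be predictable on a bounded time interval of length $\tau$, with $\|h_t(x)\|_p\le A\,w(x)^{1/2}$ for an integrable $w$. Then $\int^t\!\int_0^xh\,dW$ is Hölder of order $1/4$ in $(t,\int_0^xw)$, with a constant of $L^p$ norm at most $CA$. Its supremum has $L^p$ norm at most $CA\sqrt\tau$.

### A.1 The Idealized Procedure

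The idealized procedure is the equation $S=D+M$, where
$$\begin{gathered}D_t(x)=\int_0^t\!\!\int_0^xf(y)\pi_s(y)\,dy\,ds,\qquad M_t(x)=\int_0^t\!\!\int_0^x\sqrt{\pi_s(y)}\,W(dy,ds),\\ \pi_t(x)=\frac{e^{-kS_t(x)/\sqrt t}}{\int_{\mathbb R}e^{-kS_t(y)/\sqrt t}\,dy}.\end{gathered}\tag{A.1}$$
A *solution* is a continuous adapted field that satisfies (A.1) on some filtered space carrying a white noise $W$, and that almost surely obeys two growth conditions for every $T>1$:

- $M$ is bounded on $[0,T]\times\mathbb R$;
- $\langle x\rangle^\beta e^{-kD_t(x)/\sqrt t}$ is bounded on $[1/T,T]\times\mathbb R$ for every $\beta<1+\nu$.

For a solution, $\pi$ is positive and continuous for $t>0$, and $D_t$ is valley-shaped with $D_t\le t|f|$. Put $G_t(x)=\int_0^t\int_0^x\pi_s$. For each $c>0$,
$$S^{(c)}_t(x)=c^{-1/2}S_{ct}(c^{-1/(2\nu)}x)\tag{A.2}$$
is again a solution.

For the actual plan, define on $J_n=[a/r_n,b/r_n]$
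$$S^n_t(x)=\frac{\mathbb S_{\lfloor nt\rfloor}(r_nx)-\mathbb S_{\lfloor nt\rfloor}(0)}{\sqrt n},\qquad G^n_t(x)=\frac{\mathbb G_{\lfloor nt\rfloor}(r_nx)-\mathbb G_{\lfloor nt\rfloor}(0)}{n}.$$

**Theorem 4.** *Equation (A.1) has a solution, and all solutions have the same law. Under Assumptions A and B, $(S^n,G^n)$ converges in distribution to $(S,G)$, locally uniformly. The same holds conditionally on events that depend on the first $o(n)$ observations and have probabilities bounded away from zero.*

The proof occupies Sections A.2–A.4.

### A.2 Confinement of the Design

For a fixed $x$, the noise $M_t(x)$ is sub-Gaussian however the design behaves. The next lemma shows that this suffices to confine the design.

**Lemma 5.** *Let $J\supset[-1,1]$ be an interval. Let $\tilde f$ be nondecreasing on $J$, with $\tilde f(0)=0$ and $|\tilde f(x)|\ge c|x|^{\nu'}$ for $|x|\ge1$. For $t\in[1,4]$, let*
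$$\pi_t=Z_t^{-1}e^{-kD_t/\sqrt t-\xi_t},\qquad D_t(x)=D_1(x)+\int_1^t\!\!\int_0^x\tilde f\pi_s,$$
*where the $\pi_t$ are random probability densities on $J$, either piecewise constant in $t$ or jointly continuous. Suppose that $D_1$ is valley-shaped, $D_4(\pm1)\le C$, and $Ee^{p|\xi_t(x)|}\le C_p$ for all $p,t,x$.*

*Fix $\beta\in(1,1+\nu')$ and put*
$$K_t=\sup_{x\in J}\langle x\rangle^\beta e^{-kD_t(x)/\sqrt t}.$$
*Suppose these suprema are almost surely attained in a compact set that does not depend on $t$. Then, for all $p\ge1$,*
$$\Big\|\sup_{2\le t\le4}K_t\Big\|_p\le C,\qquad \Big\|\sup_{1\le t\le4}K_t\Big\|_p\le C\|K_1\|_{2p},$$
$$\|Z_t\|_p\le C\|K_t\|_{2p},\qquad \|\pi_t(x)\|_p\le C\|K_t\|_{2p}\langle x\rangle^{-\beta}.$$
*The constants depend only on $p,k,\beta$ and the constants in the hypotheses.*

*Proof.* Let $\eta=(1+\nu'-\beta)/2$, and define
$$A_t=\int_J\langle x\rangle^{-\beta}e^{-\xi_t(x)}dx,\qquad B_t=\sup_{i\in\mathbb Z:\,[i,i+1]\subset J}\langle i\rangle^{-\eta}\int_i^{i+1}e^{\xi_t(x)}dx.$$
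Both have bounded moments of every order. For $A_t$ use Minkowski's inequality, and for $B_t$ use $EB_t^p\le C_p\sum_i\langle i\rangle^{-\eta p}$ with $p$ large. Hence $\Theta_t=2+A_tB_t$ also has bounded moments.

Clearly $K_t\ge1$ and $Z_t\le K_tA_t$. The Cauchy–Schwarz inequality gives
$$Z_t^{-1}\le C\int_0^1e^{\xi_t},\qquad \int_i^{i+1}e^{-\xi_t}\ge B_t^{-1}\langle i\rangle^{-\eta}.$$
The last two assertions of the lemma now follow from Hölder's inequality.

Let $x$ attain $K_t$. Then $\langle x\rangle^\beta\ge K_t$ and $kD_t(x)/\sqrt t\le\beta\log\langle x\rangle$. Suppose $|x|\ge6$. At least $|x|/6$ of the unit intervals lie between $x/2$ and $x$, and on them $D_t\le D_t(x)$. Therefore
$$\partial_tD_t(x)\ \ge\ c|x|^{\nu'}\,\frac{K_t|x|^{-\beta}}{K_tA_t}\,\frac{|x|^{1-\eta}}{B_t}\ \ge\ \frac{c|x|^\eta}{\Theta_t}.$$

The function $\log K_t$ is a maximum of uniformly Lipschitz functions of $t$. At almost every $t$, its derivative is that of a maximizing function. With $\gamma=\eta/\beta$, we obtain
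$$(\log K_t)'\le\beta\log|x|-\frac{c|x|^\eta}{\Theta_t}\le C\log\Theta_t-\frac{c\,K_t^\gamma}{2\Theta_t}.$$
If $|x|<6$, then $K_t\le6^\beta$ and $(\log K_t)'\le C$, so the final bound holds with a larger $C$.

This is a linear differential inequality for $K_t^{-\gamma}$, and it yields
$$K_t^{-\gamma}\ge\exp\Big(-C\int_1^4\log\Theta_s\,ds\Big)\Big(K_1^{-\gamma}+c\int_1^t\Theta_s^{-1}ds\Big).$$
By Jensen's inequality, $\exp(C\int_1^4\log\Theta_s)$ and $(\int_1^2\Theta_s^{-1})^{-1}$ have bounded moments. This proves the first two assertions. ∎

The lemma applies to every solution with $\xi_t=kM_t/\sqrt t$, because $M(x)$ has quadratic variation at most $t$. By (A.2), $K_t$ has bounded moments for $t$ in compact subsets of $(0,\infty)$, and
$$\sup_{0<t\le1}\ \sup_x\|\pi_t(x)\|_p\le C.\tag{A.3}$$
These bounds are uniform over all solutions.

### A.3 Tightness and Identification of Limits

Fix $1<\beta<1+\nu'<1+\nu$, and let $f_n(x)=\sqrt n\,m(r_nx)$. Assumption A gives $f_n\to f$ locally uniformly and $r_{\lfloor cn\rfloor}/r_n\to c^{-1/(2\nu)}$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) and monotonicity give, for large $n$,
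$$|f_n(x)|\ge c|x|^{\nu'}\quad(x\in J_n,\ |x|\ge1),\qquad \frac{r_i}{r_n}\le C\Big(\frac ni\Big)^{1/(2\nu')}\quad(1\le i\le n).\tag{A.4}$$
Set
$$\pi^n_t(x)=r_ng_{\lfloor nt\rfloor}(r_nx),\qquad D^n_t(x)=\int_0^t\!\!\int_0^xf_n\pi^n_s,\qquad M^n=S^n-D^n.$$

*The design.* At the times $i/n$, the process $\sqrt nM^n(x)$ is a martingale. Its increments are conditionally sub-Gaussian, uniformly in $x$, by Assumption B and the boundedness of $m$. Rounding of time changes $M^n$ by $O(n^{-1/2})$.

Since $|D^n_t|\le Ct\sqrt n$, replacing $(\lfloor nt\rfloor+1)/n$ by $t$ in the drift part of the exponent of (2.1) makes a bounded error. Thus Lemma 5 applies with $\tilde f=f_n$.

Apply it at all sample sizes. First, $\sup_{1/T\le t\le T}K^n_t$ has bounded moments, where $K^n$ is formed from $D^n$. Second,
$$\|g_i(y)\|_p\le Cr_i^{-1}\langle y/r_i\rangle^{-\beta}\qquad(i\ge0,\ r_0:=r_1).$$
The finitely many small $i$ are covered directly by sub-Gaussianity. With (A.4), this gives
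$$\|\pi^n_t(x)\|_p\le Ct^{-1/2}\langle x\rangle^{-\beta},\qquad 0<t\le T.\tag{A.5}$$

*The noise.* Extend $M^n$ as a constant beyond each end of $J_n$. Use the coordinates $z=(t,\int_0^x\langle y\rangle^{-\beta}dy)$, which range over a bounded rectangle for $t\le T$. The martingale Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.12) and (A.5) give, for $p\ge8$,
$$\|M^n(z)-M^n(z')\|_p\le C\big(|z-z'|^{1/2}+n^{-3/8}\big).$$
Hence the bilinear interpolant of $M^n$ on a grid of mesh of order $n^{-3/4}$ satisfies Kolmogorov's criterion uniformly in $n$. So do the interpolants of $e^{\pm kM^n}$, by the inequality $|e^u-e^v|\le|u-v|(e^u+e^v)$ and pointwise sub-Gaussianity.

To control oscillations within cells, consider one row or column of the grid. Take the sum of $n^{-1/2}|Y_i|$ over the observations in that strip, together with its compensator. Both have $L^p$ norm at most $Cn^{-1/4}$, again by Rosenthal's inequality and (A.5). There are $O(n^{3/4})$ strips, so the largest oscillation in a cell has $L^p$ norm at most $Cn^{-1/4+3/(4p)}$.

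It follows that $M^n$ is asymptotically tight in the supremum norm on $[0,T]\times\mathbb R$, with continuous bounded limits. Moreover,
$$\exp\big(k\sup_x|M^n_1(x)|\big)\le\Xi_n\tag{A.6}$$
outside an event whose probability is $O(n^{-p})$ for every $p$, where $\Xi_n$ has bounded moments.

*The limits.* On compact sets, $D^n$ is uniformly Lipschitz in $t$, and (A.5) controls its increments in $x$. So $D^n$ is tight. Also $G^n-\int\!\int\pi^n\to0$ in probability. This holds pointwise by a variance bound, and locally uniformly by monotonicity.

Pass to an almost surely convergent representation of a subsequence, including the tight variables $\sup K^n$. The limit $(D,M)$ obeys both growth conditions, since $\beta<1+\nu$ was arbitrary. Dominated convergence in the normalizing constant gives $\pi^n\to\pi$ locally uniformly for $t>0$, with $\pi$ as in (A.1). The times before $\varepsilon$ carry design mass $\varepsilon$, so $D=\int\!\int f\pi$ and $G^n\to\int\!\int\pi$.

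By the moment bounds, $M$ is a martingale in the filtration of $(D,M)$. Since $v(r_nx)\to1$ and $m(r_nx)\to0$ locally uniformly, its spatial increments form a continuous orthogonal martingale measure with intensity $\pi_t(x)\,dx\,dt$. Then $dW=\pi^{-1/2}dM$ is a white noise, by Lévy's characterization.

Thus every subsequential limit is a solution. In particular a solution exists, as one sees by taking $m=f$ with normal errors.

Conditioning as in Theorem 4 multiplies all moments by at most a constant. It preserves the martingale structure after time $o(1)$. So the same conclusion holds conditionally, and only uniqueness remains.

### A.4 Uniqueness

We compare every solution with one reference process confined to compact windows. The comparison by a Girsanov control follows the generalized coupling method of Hairer, Mattingly and Scheutzow (2011) and Kulik and Scheutzow (2020).

Fix $\beta=1+4\nu/5$. *Epoch* $j\ge0$ is the time interval $[4^j,4^{j+1})$. Its *units* are given by (A.2) with $c=4^j$, so that time runs through $[1,4)$. Passing to the next epoch's units halves the values of $S$ and multiplies lengths by $2^{1/\nu}$.

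For small $\delta>0$, put
$$\delta_j=(2/3)^j\delta,\qquad R_j=\delta_j^{-5/(4\nu)}.$$
The *window* of epoch $j$ is $[-R_j,R_j]$ in its units. Since $(3/2)^{5/4}<2$, each window lies inside the preceding one.

The *reference process* $S'$ starts at time 1 from $|f|$. It evolves on the current window as in (A.1), with $\pi'_t\propto e^{-kS'_t/\sqrt t}$ normalized on that window.

This equation is well posed. The maps $S'\mapsto\pi'$ and $S'\mapsto\sqrt{\pi'}$ are locally Lipschitz in the supremum norm. The argument for (K) bounds the $p$th moment of the supremum of $\int\!\int h\,dW$ by $C\int E\sup_x|h_t(x)|^p\,dt$. Picard iteration therefore gives a pathwise unique local solution, also when an adapted continuous forcing term is added.

The reference process does not explode. Within an epoch its drift is bounded and its noise is pointwise sub-Gaussian. Given its state at the start of the epoch, Jensen's inequality bounds the moments of $\pi'_t(x)$ uniformly over localizing times, and (K) then bounds the supremum. So the reference law depends only on $(\nu,\rho,k,\delta)$.

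The first step moves a given solution close to the starting point of $S'$.

**Lemma 6.** *For each small $\delta$ there is a constant $C(\delta)$ with the following property. For every solution, there are an $\mathcal F_1$-measurable density $Q$ and an event $\Omega_1\in\mathcal F_1$ such that*
$$E(Q\mid\mathcal F_{1/4})=1,\qquad EQ^2\le C(\delta),\qquad E(Q1_{\Omega_1})\ge1-\delta.$$
*On $\Omega_1$ we have $\big|S_1-|f|\big|\le\delta$ on $[-R_0,R_0]$. Under the probability $P^*\propto Q1_{\Omega_1}P$, in every epoch and in its units,*
$$\|\pi_t(x)\|_p\le C\langle x\rangle^{-\beta},\qquad \|1/\pi_t(x)\|_p\le Ce^{5k|f(x)|}.\tag{A.7}$$
*The constant $C$ does not depend on $\delta$, the epoch or the solution.*

*Proof.* Write $R=R_0$ and $s=1-\tau$, with $\tau$ small. Let $\bar x$ be the point of $[-R,R]$ nearest to $x$. Let $P_h$ denote linear interpolation on a grid of $[-R,R]$ with mesh $h$ that contains 0, extended as a constant on either side.

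Lemma 5, with an exponent slightly larger than $\beta$, shows that
$$K^*=\sup_x\langle x\rangle^\beta e^{-kD_s(x)}$$
has bounded moments, uniformly in small $\tau$.

Put $w=P_h(|f|-S_s)$ and $u_t=w'/(\tau\sqrt{\pi_t})$ for $s\le t\le1$. Switch $u$ off when its energy $\int\!\int u^2$ reaches a cap $H$. Let
$$Q=\exp\Big(\int\!\!\int u\,dW-\tfrac12\int\!\!\int u^2\Big).$$
Then $E(Q\mid\mathcal F_s)=1$ and $EQ^2\le e^H$. Under $\tilde P=QP$,
$$S_t=D_t+\tilde M_t+\vartheta_tw,\qquad t\ge s.$$
Here $\tilde M(x)$ is a martingale with quadratic variation at most $t$, equal to $M(x)$ up to time $s$. Also $\vartheta_t\in[0,1]$, and $\vartheta_t=1$ for $t\ge1$ unless the cap is reached.

We have $|w|\le\max_{[-R,R]}|f|+|P_hM_s|$. For $t\in[s,1]$ we also have $e^{-kD_t/\sqrt t}\le K^*\langle x\rangle^{-\beta}$. As in Lemma 5, it follows that on $[s,1]\times[-R,R]$ both $\pi$ and $1/\pi$ have $\tilde P$-moments bounded independently of $h,\tau,H$. This has two consequences.

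- The expected energy is bounded independently of $H$. Hence $\tilde P(\vartheta_1<1)\to0$ as $H\to\infty$.
- By (K), $\sup_{[-R,R]}|\tilde M_1-M_s|\to0$ in probability as $\tau\to0$, uniformly in $h$ and $H$.

For $t\ge1$, write $S_t=\tilde D_t+(\tilde M_t-P_hM_s)+\Delta$, where
$$\tilde D_t(x)=D_t(x)+(|f|-D_1)(\bar x),$$
$$\Delta(x)=(\vartheta_1-1)w(x)+P_h(|f|-D_s)(x)-(|f|-D_1)(\bar x).$$
Note that $\tilde D_1=|f|$ on $[-R,R]$ and that $|D_1-D_s|\le\tau|f|$. By (A.3) and (K), the interpolation errors of $D_s$ and $M_s$ on $[-R,R]$ tend to zero in probability with $h$, uniformly over solutions.

Choose $h$ and $\tau$ small and then $H$ large, all depending on $\delta$ but not on the solution. We can thus ensure that
$$\Omega_1=\Big\{\sup_x|\Delta|\le1,\ \sup_{[-R,R]}\big|S_1-|f|\big|\le\delta\Big\}$$
has $\tilde P$-probability at least $1-\delta$.

It remains to prove (A.7). Under $P^*$, the field $\xi_t=k(\tilde M_t-P_hM_s+\Delta)/\sqrt t$ has pointwise exponential moments bounded independently of $\delta$ and of $t\ge1$. The function $\tilde D_t$ is valley-shaped and is at least $D_t$. In the units of each epoch it is at most $5|f|$.

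Lemma 5 therefore applies to $\tilde D$ in every epoch. In epoch 0, the initial value of $K$ is at most $K^*$. In later epochs it is at most $2^{\beta/\nu}$ times the final value in the preceding epoch, which has bounded moments by the first assertion of Lemma 5. The bounds of that lemma on $\pi_t$ and $Z_t$ give (A.7). ∎

The second step shows that the reference process can follow the solution forever at a small cost.

**Lemma 7.** *Under $P^*$ there is a process $S'$ whose law is within total variation distance $\delta^{1/8}$ of the reference law and which has the following property. With probability at least $1-C/\log(1/\delta)$, for every $j$, we have $|S-S'|\le4\delta_j/3$ on the window throughout epoch $j$, in its units.*

*Proof.* After time 1, $W$ is a white noise under $P^*$. We construct $S'$ up to a stopping time $T$, specified below.

*Construction.* Work in the units of epoch $j$. Put $\ell=\lceil(\log(1/\delta_j))^{1/(2\nu)}\rceil$, which is less than $R_j$ for small $\delta$. On the window, let
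$$N_t(x)=\int_1^t\!\!\int_0^x1\{s<T\}\big(\sqrt{\pi_s}-\sqrt{\pi'_s}\big)\,dW,$$
with $N_t=0$ for $t\le1$.

Interpolate $N$ bilinearly on the grid of mesh $1/\ell$ in time and in $[-\ell,\ell]$. Extend the interpolant as a constant in $x$ on either side, and delay it by time $1/\ell$. Call the result $\tilde N$. Because of the delay, $\tilde N_t(x)=\int_1^t\int_0^x\chi_s$ for a predictable $\chi$. This $\chi$ is supported on $|x|\le\ell$ and satisfies $|\chi|\le4\ell^2\sup|N|$.

Before $T$, define $S'$ on successive time slots by
$$dS'_t(x)=\int_0^x(f\pi_t+\chi_t)\,dy\,dt+\int_0^x\sqrt{\pi'_t}\,W(dy,dt).$$
After $T$, let it follow the reference equation driven by $W$. At all times, $S'$ then solves the reference equation driven by $W+u\,dy\,dt$, where on the window
$$u_t=1\{t<T\}\,\frac{f(\pi_t-\pi'_t)+\chi_t}{\sqrt{\pi'_t}}.$$

Let $T$ be the first time that $\sup_x|N-\tilde N|$ reaches $\delta_j/3$ in the current epoch, or that the total energy of $u$ reaches $\delta^{1/4}$. Energy does not depend on the units. Before $T$,
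$$S_t-S'_t=(S_1-S'_1)+N_t-\tilde N_t.$$
An initial discrepancy of at most $\delta_j$ thus stays at most $4\delta_j/3$. In the next epoch's units this is $\delta_{j+1}$. By induction, the asserted bound holds up to $T$.

The energy is at most $\delta^{1/4}$, so Girsanov's theorem and Pinsker's inequality give the total variation claim.

*The probability of stopping.* Let $\omega_t$ be the mass of $\pi_t$ outside the window. By (A.7),
$$\|\omega_t\|_p\le CR_j^{1-\beta}=C\delta_j.$$
Also $(1-\omega_t)^{-1}\le\int_0^1\pi_t^{-1}$ has bounded moments. Before $T$, the bound on $S-S'$ gives, on the window,
$$c\,\pi_t\le\pi'_t\le\frac{C\pi_t}{1-\omega_t},\qquad |\pi_t-\pi'_t|\le C(\delta_j+\omega_t)\pi'_t.$$
Consequently
$$\Big\|1\{t<T\}\frac{\pi_t(x)-\pi'_t(x)}{\sqrt{\pi'_t(x)}}\Big\|_p\le C\delta_j\langle x\rangle^{-\beta/2}.$$
The same bound holds for the integrand of $N$, which is smaller in absolute value. By (K),
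$$\big\|\sup|N|\big\|_p\le C\delta_j,\qquad \big\|\sup|N-\tilde N|\big\|_p\le C\delta_j(\ell^{-1}+\ell^{1-\beta})^{1/4}.$$
Take $p$ large. The first stopping condition then occurs in epoch $j$ with probability at most $C(\log(1/\delta_j))^{-2}$. These probabilities sum to at most $C/\log(1/\delta)$.

The expected energy in epoch $j$ is at most
$$C\delta_j^2\int_{-R_j}^{R_j}|x|^{2\nu}\langle x\rangle^{-\beta}dx+C\delta_j^2\ell^5e^{C\ell^\nu}\le C\delta_j^2R_j^{6\nu/5}+C\delta_j\le C\delta_j^{1/2}.$$
Sum over $j$ and use Markov's inequality. The second stopping condition has probability at most $C\delta^{1/4}$. ∎

*Completion of the proof of Theorem 4.* Let $\Phi$ be a functional of the restriction of $S$ to a compact subset of $(0,\infty)\times\mathbb R$, bounded by 1 and Lipschitz in the supremum norm. Such functionals determine the law.

For an integer $i$, write $\Phi(S)=\Phi_i(S^{(4^{-i})})$. The functional $\Phi_i$ involves only epochs $j$ with $|j-i|$ bounded, and only a bounded spatial range in their units. For large $i$ it is therefore defined for the reference process. Let $a_i(\delta)$ be its mean under the reference law.

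Apply Lemmas 6 and 7 to the solution $S^{(4^{-i})}$, and call the resulting density $Q_i$. Since $\delta_j\to0$,
$$\limsup_{i\to\infty}\big|E\{Q_i\Phi(S)\}-a_i(\delta)\big|\le C/\log(1/\delta).$$
In the filtration of $S$, the density $Q_i$ is $\mathcal F_{4^{-i}}$-measurable and has conditional mean 1 given $\mathcal F_{4^{-i-1}}$. Hence
$$|E(Q_i\Phi)-E\Phi|\le C(\delta)^{1/2}\,\big\|E(\Phi\mid\mathcal F_{4^{-i}})-E(\Phi\mid\mathcal F_{4^{-i-1}})\big\|_2.$$
The differences on the right are orthogonal, and their squared norms sum to at most 1. So the right side tends to zero as $i\to\infty$.

The numbers $a_i(\delta)$ do not depend on the solution. The values of $E\Phi$ for any two solutions therefore differ by at most $2C/\log(1/\delta)$. Letting $\delta\downarrow0$ proves uniqueness. Together with Section A.3, this proves Theorem 4. ∎

### A.5 Proof of Theorem 1

*A formula for the statistic.* For a function $S$ and a nondecreasing $G$, define
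$$\begin{aligned}\mathcal L^+(S,G;x)&=2\int_0^\infty\Big\{\inf_{y\ge x}(S-\lambda G)(y)-\inf_y(S-\lambda G)(y)\Big\}d\lambda,\\ \mathcal L^-(S,G;x)&=2\int_{-\infty}^0\Big\{\inf_{y\le x}(S-\lambda G)(y)-\inf_y(S-\lambda G)(y)\Big\}d\lambda,\\ \mathcal L(x)&=(\mathcal L^++\mathcal L^-)(S_1,G_1;x).\end{aligned}\tag{A.8}$$
For any fitted value $\mu$,
$$\mu^2-2Y\mu=2\int_0^\infty(\lambda-Y)1\{\mu>\lambda\}\,d\lambda+2\int_{-\infty}^0(Y-\lambda)1\{\mu\le\lambda\}\,d\lambda.$$
For a monotone fit, the set $\{i:\mu_i\le\lambda\}$ has the form $\{i:X_i\le y\}$. Least squares therefore amounts to minimizing $\mathbb S_n(y)-\lambda\mathbb G_n(y)$ for each $\lambda$. The null constraint requires $y\ge x$ for $\lambda>0$ and $y\le x$ for $\lambda<0$. In both problems the minimizers can be chosen nondecreasing in $\lambda$. After rescaling, this gives
$$\Lambda_n(r_nx)=(\mathcal L^++\mathcal L^-)(S^n_1,G^n_1;x).$$

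The function $\mathcal L^+$ is nondecreasing in $x$ and vanishes to the left of any minimizer of $S$. The symmetric statements hold for $\mathcal L^-$. If $S(0)=G(0)=0$ and $|G|\le1$, then
$$\mathcal L^+(S,G;x)\ge\Big(\inf_{y\ge x}S(y)\Big)_+^2,\tag{A.9}$$
and similarly for $\mathcal L^-$.

*Moments.* We have
$$kS^n_1(x)\ge\beta\log\langle x\rangle-\log K^n_1-k\sup|M^n_1|.\tag{A.10}$$
By (A.9), every $x$ with $\Lambda_n(r_nx)\le q$ satisfies
$$\langle x\rangle^\beta\le K^n_1\exp\big\{k\sqrt q+k\sup|M^n_1|\big\}.$$
The point $d_n/r_n$ lies in the closure of this set. Part (iii) follows from (A.6). The exceptional event there is negligible, because the length of $J_n$ grows only polynomially.

*Continuity.* The integrand of $\mathcal L^+$ vanishes when
$$\lambda\ge\frac{S(x+1)-\inf S}{G(x+1)-G(x)},$$
and a similar bound holds for $\mathcal L^-$. The limit $G_1$ is strictly increasing. So for bounded $x$ and for pairs near $(S_1,G_1)$, only a bounded range of $\lambda$ matters.

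If these pairs also have $|G|\le1$ and share a lower bound of the form (A.10), all infima can be restricted to one compact set. On such pairs, $\mathcal L^\pm$ is Lipschitz for the supremum norm on that set. It follows that $\mathcal L$ is continuous and, by Theorem 4, that $\Lambda_n(r_n\cdot)\xrightarrow{d}\mathcal L$ locally uniformly.

**Lemma 8.** *Almost surely $S_1$ has a unique minimizer $\mathcal Z^*$, which is the only zero of $\mathcal L$. For fixed $x\in\mathbb R$ and $q\ge0$, $P\{\mathcal L(x)=q\}=0$.*

*Proof.* Let $s=1-\tau$ and $\Pi(y)=\int_0^y\pi_s$. Continuity of $\pi$, the moment bounds and (K) give, locally uniformly as $\tau\to0$,
$$S_1(y)=S_s(y)+\int_s^1\!\!\int_0^y\sqrt{\pi_s}\,dW+o_P(\sqrt\tau),\qquad G_1=G_s+O(\tau).$$
Given $\mathcal F_s$, the integral is Gaussian. It can be written as $\sqrt\tau(\zeta\Pi+B)$, where $B$ is a recentred, time-changed Brownian bridge and $\zeta\sim N(0,1)$ is independent of $(\mathcal F_s,B)$.

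Fix $q>0$ and put
$$\Psi(z)=\mathcal L^+\big(S_s+\sqrt\tau(z\Pi+B),G_s;x\big).$$
This is nondecreasing in $z$, because $\Pi$ is increasing. By the Lipschitz property, $\Psi(\zeta)=\mathcal L^+(S_1,G_1;x)+o_P(\sqrt\tau)$.

Consider the event $A=\{\mathcal L^+(S_1,G_1;x)=q\}$. On it, $\inf_{y\ge x}S_1>\inf S_1$. So there is a random $\varepsilon>0$ such that, for all nearby pairs $(S,G)$ and all $\lambda\in[0,\varepsilon]$, the minimizers of $S-\lambda G$ lie to the left of $x-\varepsilon$.

Fix $\eta>0$. On $A$, apart from an event of vanishing probability, the slope of $\Psi$ on $[\zeta-\eta,\zeta+\eta]$ is at least
$$2\varepsilon\sqrt\tau\,\{\Pi(x)-\Pi(x-\varepsilon)\}.$$
The last factor has a positive limit. Hence, on $A$ and with the same proviso, $\Psi(\zeta-\eta)<q<\Psi(\zeta+\eta)$.

The values of $\zeta$ satisfying these inequalities lie in an interval of length $2\eta$ that is independent of $\zeta$. Thus $P(A)\le2\eta$ for every $\eta$, and $P(A)=0$. The same argument applies to $\mathcal L^-$.

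For rationals $x<x'$, repeat the argument with the functional $\inf_{y\ge x'}S-\inf_{y\le x}S$ and the value 0. Its slope in $z$ is at least $\sqrt\tau\{\Pi(x')-\Pi(x)\}$. It is therefore nonzero almost surely, and the minimizer is unique. Clearly $\mathcal L(\mathcal Z^*)=0$. For $x\ne\mathcal Z^*$, one integrand in (A.8) is positive near $\lambda=0$, so $\mathcal L(x)>0$.

It remains to show that $P(\mathcal Z^*=x)=0$. Define the Brownian sheet $B^h(t,y)=h^{-1/2}W([x,x+hy]\times[0,t])$. For fixed $y>0$, continuity and (A.3) give
$$h^{-1/2}\{S_1(x+hy)-S_1(x)\}=\int_0^1\sqrt{\pi_t(x)}\,B^h(dt,y)+o_P(1)\qquad(h\downarrow0).$$
The covariance of $B^h(t,y)$ with any fixed Wiener integral tends to zero. Since $B^h$ is a function of $W$, its finite-dimensional vectors are asymptotically independent of every fixed random variable.

Approximate $\sqrt{\pi_t(x)}$ in $L^2$ by predictable step processes. The finite-dimensional limit is then that of $(\int_0^1\pi_t(x)dt)^{1/2}$ times an independent Brownian motion in $y$. This limit is almost surely negative at some positive integer, so $x$ is almost surely not the minimizer. ∎

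Uniqueness of the minimizer and (A.10) give $d_n/r_n\xrightarrow{d}\mathcal Z^*$, jointly with the statistic. Lemma 8 gives continuity of both limit distributions, which proves (i).

For (ii), the set $\{\mathcal L\le q\}$ is bounded by (A.9), and it has positive length by continuity. Almost surely $\mathcal L\ne q$ at every rational. Since $\mathcal L^\pm$ and their finite-sample versions are monotone, the endpoints converge. ∎

### A.6 Proof of Theorem 3

Let $F$ be the distribution function of $\mathbb D^*$, and let $L=\lfloor\log_2n\rfloor$. The conditional part of Theorem 4 and the continuity argument above imply, for each $q$,
$$\sup_{l-j\ge i}\big|\operatorname{Cov}\big(1\{\Lambda_{2^j}(0)\le q\},\,1\{\Lambda_{2^l}(0)\le q\}\big)\big|\to0\qquad(i\to\infty).$$
Indeed, along a sequence violating this, the earlier events would have probabilities bounded away from zero. Conditioning on them would then leave the limit $F(q)$ unchanged, a contradiction. By Chebyshev's inequality,
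$$\frac1L\sum_{j=1}^L1\{\Lambda_{2^j}(0)\le q\}\xrightarrow{P}F(q).\tag{A.11}$$

Next we replace 0 by $d_n$. For $j\le L-i$,
$$\frac{|d_n|}{r_{2^j}}\le\frac{|d_n|}{r_n}\cdot\frac{r_n}{r_{\lfloor n2^{-i}\rfloor}}.$$
The first factor is tight, and the second tends to $2^{-i/(2\nu)}$. The processes $\Lambda_{2^j}(r_{2^j}\cdot)$ are asymptotically equicontinuous at 0, by Theorem 1. Hence, for every $\varepsilon>0$,
$$\lim_{i\to\infty}\ \limsup_{n\to\infty}\ \max_{i\le j\le L-i}P\big\{|\Lambda_{2^j}(d_n)-\Lambda_{2^j}(0)|>\varepsilon\big\}=0.$$
The remaining $2i$ indices form a vanishing fraction of the total. Since $F$ is continuous, (A.11) also holds with $\Lambda_{2^j}(d_n)$.

For small $\varepsilon$, choose $q_\pm$ with $F(q_\pm)=1-\alpha\pm\varepsilon$. Then $q_-\le\hat q_n\le q_+$ with probability tending to one, and on this event
$$\mathcal I_n(q_-)\subset\mathcal I_n(\hat q_n)\subset\mathcal I_n(q_+).$$
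By Theorem 1, the inner and outer intervals have limiting coverages $1-\alpha\mp\varepsilon$ and lengths $O_P(r_n)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
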